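# Faster exact counting of the inclusionwise maximal solutions of the 0-1 knapsack problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A solution of the 0-1 knapsack problem is inclusionwise maximal if no further item fits. For $n$ items and capacity $c$, Jooken, Leyman and De Causmaecker count these solutions for every total weight with $O(nc)$ additions of $n$-bit integers. We compute the same table exactly with $O(n+c\log^2c\log\log c)$ arithmetic operations, and in $\tilde O(n+\min\{nc,c^{5/3}\})$ bit operations. A single entry takes $\tilde O(n+c\sqrt{\min\{n,c\}})$ bit operations, which also improves exact counting for the subset sum problem. These bounds hold for arbitrary weights, repeated or not. If no weight occurs more than $\mu\le\sqrt n$ times, the whole table takes $O(\mu^{1/3}n^{5/6}c^{1+\eta})$ bit operations for every fixed $\eta>0$. All algorithms are deterministic.

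## 1. Introduction

An instance of the 0-1 knapsack problem consists of a capacity $c$ and $n$ items with weights $w_i$ and profits $p_i$, all positive integers. It asks for

$$\max\Big\{\sum_{i=1}^n p_ix_i \;\Big|\; \sum_{i=1}^n w_ix_i\le c,\ x_1,\dots,x_n\in\{0,1\}\Big\}.$$

We assume throughout that $c\ge w_1\ge\dots\ge w_n$ and $\sum_i w_i>c$. The profits play no further role.

**Definition 1.** A set of items of total weight at most $c$ is an *inclusionwise maximal solution* (IMS) if adding any other item makes its weight exceed $c$. The number of IMSs of total weight $k$ is denoted by $\mathrm{numberIMSWeight}(k)$.

Jooken et al. (2022) use IMSs to describe the hardness of an instance. Their Theorem 1 and Algorithm 1 compute $\mathrm{numberIMSWeight}(k)$ for all $1\le k\le c$. Five features follow from this table: the number of IMSs and the minimum, maximum, mean and variance of their weights. The algorithm performs $O(nc)$ additions, or $O(n^2c)$ bit operations when the counts are kept exactly. Even with floating point counts, it took over 500 of the roughly 540 CPU-hours of their experiment.

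The factors in $n^2c$ have different causes. One factor $n$ comes from processing the items one at a time. The other comes from the length of the counts, since one row of the dynamic program can already contain about $nc$ bits. We remove the first factor, and then show how to avoid writing down such a row.

Our contributions are the following. Here $\tilde O$ hides factors polylogarithmic in $n+c$.

1. For every instance, we compute the table with $O(n+c\log^2c\log\log c)$ arithmetic operations on integers of $O(n+\log c)$ bits, and in $\tilde O(nc)$ bit operations (Theorem 1).
2. For every instance, we compute any one entry in $\tilde O(n+c\sqrt{\min\{n,c\}})$ bit operations (Theorem 2 and Corollary 1). The entry $k=c$ is the number of solutions of a subset sum instance, for which the best earlier general bound that we know is $\tilde O(nc)$.
3. For every instance, we compute the table in $\tilde O(n+c^{5/3})$ bit operations (Corollary 2). The bit complexity is therefore subquadratic in $n+c$.
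4. If no weight occurs more than $\mu\le\sqrt n$ times, we compute the table in $O(\mu^{1/3}n^{5/6}c^{1+\eta})$ bit operations for every fixed $\eta>0$ (Theorem 3). For distinct weights this is $O(n^{5/6}c^{1+\eta})$.

Section 2 reviews earlier work. Section 3 contains the algorithms and their proofs, and Section 4 gives conclusions and open questions.

## 2. Related work

IMSs are also known as maximal packings. Furini et al. (2017) find one of minimum cost in $O(nc)$ time, and Ciccarelli et al. (2026) study the approximability of that problem. Both split the IMSs according to their lightest unselected item, as do Jooken et al. (2022). The complements of the IMSs are the minimal winning coalitions of a weighted voting game, for which Uno (2003) gave dynamic programs. We know of no earlier improvement on $O(nc)$ for the table considered here.

For the subset sum problem, the recursion of Bellman (1957) has been superseded by decision algorithms that are near-linear in the target (Bringmann, 2017; Chan, 2026) or almost linear in the largest weight (Chen, Mao and Zhang, 2026; Jin and Mao, 2026). The number of feasible knapsack solutions can be approximated quickly (Feng and Jin, 2024; Chen, Ma, Mao and Zhang, 2026). These results do not give exact counts.

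The closest work on exact counting is that of Jin and Wu (2019). They count subset sum solutions modulo a prime larger than $c$ in $\tilde O(n+c)$ operations, by exponentiating a power series. Kakimura and Terai (2025) apply this method to the Banzhaf index and note that exact answers cost an additional factor $n$. Our Theorem 1 combines the method with a recursion that resembles a transposed product tree (Bostan et al., 2003). The later theorems address the additional factor.

Several other ingredients are classical. Taylor coefficients can be recovered from values on a circle (Lyness and Moler, 1967), and derivative values allow the use of fewer points (Kress, 1972). What is new in Theorem 2 is that the required combination of derivatives, divided by the generating function, has short integer coefficients. Theorem 3 uses the multimodular evaluation of Kedlaya and Umans (2011), of which Ghosh et al. (2023) gave a numerical version, and the reindexing of Rader (1968). It also evaluates each term of a sum at its own precision, as is done for the partition function (Johansson, 2012).

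## 3. Counting inclusionwise maximal solutions

Table 1 collects the bounds. Bit operations are counted on a random access machine.

*Table 1. Cost of computing the counts exactly.*

| Output | Instances | Cost | Obtained from |
|---|---|---|---|
| All entries | All | $O(nc)$ additions; $O(n^2c)$ bit operations | Jooken et al. (2022) |
| All entries | All | $O(n+c\log^2c\log\log c)$ arithmetic operations; $\tilde O(nc)$ bit operations | Theorem 1 |
| One entry | All | $\tilde O(n+c\sqrt{\min\{n,c\}})$ bit operations | Corollary 1 |
| All entries | All | $\tilde O(n+c^{5/3})$ bit operations | Corollary 2 |
| All entries | Multiplicities at most $\mu\le\sqrt n$ | $O(\mu^{1/3}n^{5/6}c^{1+\eta})$ bit operations | Theorem 3 |

We use the following standard facts (Brent, 1976; Cantor and Kaltofen, 1991; Brent and Zimmermann, 2010).

- Over a commutative ring, polynomials of degree $d$ can be multiplied with $O(d\log d\log\log d)$ operations. If $1,\dots,d$ are invertible, the same bound holds for inverses and exponentials of power series modulo $x^{d+1}$.
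- Integer arithmetic, simultaneous reduction modulo many primes and Chinese remaindering take near-linear time.
- Elementary functions can be evaluated to $B$ bits in $\tilde O(B)$ time, and a discrete Fourier transform of length $L$ in $\tilde O(LB)$ time.

### 3.1. Counting by unused capacity

We write $w(T)$ for the weight of a set $T$ of items, and $[x^t]f$ for a coefficient of $f$, which is $0$ if $t<0$. For $0\le r<c$, define

$$M(r)=\mathrm{numberIMSWeight}(c-r),\qquad s(r)=\sum_{w_i\le r}w_i,\qquad t_r=c-r-s(r).$$

**Lemma 1.** *We have $M(r)=[x^{t_r}]\prod_{w_i>r}(1+x^{w_i})$ and $M(r)\le(n+1)^{c/(r+1)}$.*

*Proof.* A set of weight $c-r$ is an IMS exactly when it contains every item of weight at most $r$. Its other items then form an arbitrary set of heavier items with total weight $t_r$. Such a set has at most $c/(r+1)$ items, and at most $(n+1)^y$ sets have $y$ items or fewer. ∎

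We tabulate the multiplicity of every weight once, in $O(n+c)$ operations. Let $P$ be the product of $1+x^{w_i}$ over some of the items, of which $n_w$ have weight $w$. Then

$$\log P=\sum_{j\ge1}\lambda_jx^j,\qquad \lambda_j=\frac1j\sum_{w\mid j}(-1)^{j/w-1}\,w\,n_w,\qquad |\lambda_j|\le n. \tag{1}$$

**Lemma 2** (after Jin and Wu, 2019). *Let $d\ge c$ and let $m$ be a power of a prime larger than $d$. The coefficients of $P$ up to degree $d$ can be computed modulo $m$ with $O(d\log d\log\log d)$ operations modulo $m$.*

*Proof.* The sums in (1) have $O(d\log d)$ terms in total for $j\le d$. Since $1,\dots,d$ are invertible modulo $m$, we can exponentiate the truncated series. ∎

### 3.2. Divide-and-conquer algorithm

The dynamic program of Jooken et al. reads one window from each of its rows. The next lemma obtains such windows without computing the rows.

**Lemma 3.** *Let $v_1,\dots,v_k$ be positive integers with sum $V$, and let $u(0),\dots,u(V-1)$ belong to a commutative ring. All sums*

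$$\sigma_i(\tau)=\sum_{T\subseteq\{1,\dots,i-1\}}u\Big(\tau+\sum_{j\in T}v_j\Big)\qquad(1\le i\le k,\ 0\le\tau<v_i)$$

*can be computed with $O(V\log^2V\log\log V)$ ring operations.*

*Proof.* For $k=1$ we have $\sigma_1=u$. Otherwise let $k'=\lfloor k/2\rfloor$ and $V'=v_1+\dots+v_{k'}$. The sums with $i\le k'$ form the same problem for $v_1,\dots,v_{k'}$ and $u(0),\dots,u(V'-1)$. The remaining sums form the same problem for $v_{k'+1},\dots,v_k$ and

$$u'(y)=\sum_{T\subseteq\{1,\dots,k'\}}u\Big(y+\sum_{j\in T}v_j\Big)\qquad(0\le y<V-V').$$

The sequence $u'$ is a correlation of $u$ with the coefficients of $\prod_{j\le k'}(1+x^{v_j})$, so it costs one polynomial multiplication. One product tree supplies these products for all recursive calls. There are $O(\log V)$ levels, and the lengths on each level add up to at most $V$. ∎

**Theorem 1.** *All values $M(r)$ can be computed exactly with $O(n+c\log^2c\log\log c)$ arithmetic operations on integers of $O(n+\log c)$ bits. For every $B\ge1$, they can be computed modulo some $m>2^B$ in $\tilde O(n+cB)$ bit operations. In particular, the exact values take $\tilde O(nc)$ bit operations.*

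*Proof.* Let $S_i=\sum_{j\ge i}w_j$. Splitting the IMSs according to their last unselected item gives Theorem 1 of Jooken et al. (2022):

$$M(r)=\sum_{i:\,w_i>r}[x^{c-r-S_{i+1}}]\prod_{j<i}(1+x^{w_j}). \tag{2}$$

Let $b$ be the largest index with $S_b>c$. The terms with $i<b$ vanish, and $S_b\le2c$. Put $f(t)=[x^t]\prod_{j<b}(1+x^{w_j})$. For $i\ge b$, term $i$ equals

$$\sum_{T\subseteq\{b,\dots,i-1\}}f\big(c-r-S_{i+1}-w(T)\big)=\sum_{T\subseteq\{b,\dots,i-1\}}f\big(c-S_b+w_i-r+w(T)\big),$$

where we replaced $T$ by its complement in $\{b,\dots,i-1\}$.

These are the sums of Lemma 3 for the weights $w_b,\dots,w_n$, with $u(y)=f(c-S_b+1+y)$ and $\tau=w_i-1-r$. Only values $f(t)$ with $t\le c$ occur, and Lemma 2 provides them. Adding the $S_b$ outputs as in (2) gives the table.

We work modulo the least power $m>2^B$ of a prime in $(c,2c]$. Each operation then costs $\tilde O(B)$ bit operations, and $B=n$ gives the exact values. ∎

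### 3.3. Algorithm for a single total weight

Let $P=\sum_jA_jx^j$ be the product of $1+x^{w_i}$ over some of the items. Let $h$ be an integer with $1\le h\le c$ such that

$$\text{every set of these items with weight } j \text{ has at most } h(1+j/c)\text{ items.} \tag{3}$$

We want $A_t$ for one $t$ with $0\le t\le c$.

Computing $A_t$ from the values of $P$ on a circle normally takes about $c$ points and $h$ bits per point. We use only about $c/\sqrt h$ points. This mixes $A_t$ with other coefficients, and we cancel those with a differential operator. The result of applying that operator is $P$ times a series whose coefficients have only about $\sqrt h$ bits.

Let $\ell=\lceil\log_2(n+c+4)\rceil$, $K=\lceil\sqrt h\rceil$ and $B=\ell K^2$. Let $L$ be the power of two with $c/K<L\le2c/K$, and put

$$z=2^{-10\ell K},\qquad \rho=z^{1/L},\qquad x_a=\rho\, e^{2\pi \mathrm i a/L}\quad(0\le a<L).$$

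Condition (3) and the bounds on $L$ give

$$A_j\le2^{B(1+j/c)},\qquad \rho^j\le2^{-5Bj/c},\qquad \rho^{-t}\le2^{10B}. \tag{4}$$

With $\theta=x\,\frac{d}{dx}$, define

$$q(y)=\prod_{0<|i|\le K}(y-t-iL),\qquad Q=q(\theta)P=\sum_jq(j)A_jx^j.$$

Note that $q(t)$ is a nonzero integer.

**Lemma 4.** *The number $\dfrac1{L\,q(t)}\sum_{a=0}^{L-1}Q(x_a)x_a^{-t}$ differs from $A_t$ by at most $1/56$.*

*Proof.* Averaging over $a$ keeps the exponents congruent to $t$ modulo $L$. The number therefore equals

$$\sum_{j\in\mathbb Z}\frac{q(t+jL)}{q(t)}A_{t+jL}\,z^j.$$

The term $j=0$ is $A_t$. The terms with $0<|j|\le K$ vanish by the choice of $q$. Those with $j<-K$ vanish because $KL>t$. For $j>K$ we have

$$\Big|\frac{q(t+jL)}{q(t)}\Big|=\binom{j-1}{K}\binom{j+K}{K}\le2^{3j},\qquad A_{t+jL}\le2^{B(2+2j/K)}\le2^{4\ell Kj}.$$

Term $j$ thus has absolute value at most $2^{3j-6\ell Kj}\le8^{-j}$. Finally, $\sum_{j\ge2}8^{-j}=1/56$. ∎

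**Lemma 5.** *The series $\Psi=Q/P=\sum_j\psi_jx^j$ has integer coefficients. For every $d\ge c$,*

$$\sum_{j\le d}|\psi_j|\le\big((n+4)d\big)^{2K}.$$

*Proof.* Write $\|F\|$ for the sum of the absolute values of the coefficients of a series $F$ up to degree $d$. Then $\|FG\|\le\|F\|\|G\|$ and $\|\theta F\|\le d\|F\|$. The series

$$\frac{\theta P}{P}=\sum_i\frac{w_ix^{w_i}}{1+x^{w_i}}$$

has integer coefficients, and $\|\theta P/P\|\le\sum_iw_i\lfloor d/w_i\rfloor\le nd$.

The operator $q(\theta)$ is a product of $2K$ factors $\theta-\kappa$, with integers $|\kappa|\le t+KL\le3c$. For every $F$,

$$(\theta-\kappa)(PF)=P\cdot\Big(\theta F+\frac{\theta P}{P}F-\kappa F\Big).$$

Starting from $F=1$, each factor preserves integrality and multiplies $\|F\|$ by at most $d+nd+3c\le(n+4)d$. ∎

These lemmas lead to Algorithm 1, in which $C$ is a sufficiently large absolute constant.

> **Algorithm 1.** Computes $A_t$.
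> 1. Compute $\lambda_j$ and $\psi_j$ exactly for $j\le d=Cc$.
> 2. Evaluate $\sum_{j\le d}\lambda_jx^j$ and $\sum_{j\le d}\psi_jx^j$ at all $x_a$, with error at most $2^{-CB}$.
> 3. Use these values to approximate $Q(x_a)=\exp(\log P(x_a))\,\Psi(x_a)$.
> 4. Evaluate the expression of Lemma 4 and return the nearest integer.

**Theorem 2.** *Under condition (3), and given the multiplicities of the weights, Algorithm 1 computes $A_t$ in $\tilde O(c\sqrt h)$ bit operations.*

*Proof.* We first show correctness. The polynomial $P$ has no zeros in the open unit disc, so the series for $\log P$ and $\Psi$ converge at every $x_a$. For $j\ge c$ and $y=j/c$ we have $(n+4)j\le2^{2\ell}y\le2^{2\ell y}$. By Lemma 5 and (1), both $|\psi_j|$ and $|\lambda_j|$ are then at most $2^{4Bj/c}$.

By (4), term $j\ge c$ of either series at $x_a$ is at most $2^{-Bj/c}$ in absolute value. Truncating at degree $Cc$ therefore causes an error of at most $c\,2^{-CB}\le2^{-(C-1)B}$.

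By (4) and Lemma 5, the numbers $|P(x_a)|$, $|\Psi(x_a)|$ and $|x_a^{-t}|$ are at most $2^{O(B)}$, with a constant that does not depend on $C$. For large $C$, and with $O(B)$ bits of working precision, the expression of Lemma 4 is thus obtained with error at most $1/4$. Rounding returns $A_t$.

Now consider the cost. The $\lambda_j$ are fractions of $O(\ell)$ bits, found from (1) in $\tilde O(c)$ time. By Lemma 5, the $\psi_j$ with $j\le d$ have $O(\ell K)$ bits. It suffices to compute them modulo a power of a prime in $(d,2d]$ that has $O(\ell K)$ bits. We obtain $P$ from Lemma 2 and each $q(j)$ from a product tree in $\tilde O(K)$ time. One division of power series then gives $\Psi$. Step 1 costs $\tilde O(cK)$.

For step 2, let $f_j$ stand for $\lambda_j$ or $\psi_j$. Then

$$\sum_{j\le d}f_jx_a^j=\sum_{j=0}^{L-1}e^{2\pi \mathrm i aj/L}\,\rho^j\sum_{i\ge0,\ j+iL\le d}f_{j+iL}\,z^i.$$

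Each inner sum has $O(K)$ terms, and both $f_{j+iL}$ and $z$ are fractions of $O(\ell K)$ bits. We add the terms along a balanced binary tree, factoring out the common power of $z$ at each node. A node with $g$ terms holds $O(g\ell K)$ bits, so the exact sum costs $\tilde O(K^2)$. One Fourier transform of length $L$ completes the evaluation. Steps 2 to 4 cost $\tilde O(LK^2)=\tilde O(cK)$. ∎

**Corollary 1.** *Any one value $M(r)$ can be computed in $\tilde O\big(n+c\sqrt{\min\{n,c/(r+1)\}}\big)$ bit operations. If the weights are distinct, $\tilde O(c^{5/4})$ bit operations also suffice.*

*Proof.* Apply Theorem 2 to the product in Lemma 1. Condition (3) holds with $h=\min\{n,\lceil c/(r+1)\rceil\}$. If the weights are distinct, then $n\le c$, and a set of weight $j$ has at most $\sqrt{2j}\le\sqrt c\,(1+j/c)$ items. In that case $h=\lceil\sqrt c\rceil$ is also valid. ∎

The entries with small $r$ are few, and those with large $r$ are short. This gives a bound for the whole table.

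**Corollary 2.** *All values $M(r)$ can be computed in $\tilde O(n+c^{5/3})$ bit operations.*

*Proof.* For $r\ge c^{1/3}$, Lemma 1 shows that $M(r)$ has $\tilde O(c^{2/3})$ bits. Theorem 1 gives all these values in $\tilde O(n+c^{5/3})$ time. We compute the others one by one with Theorem 2, at a total cost of

$$\tilde O\Big(\sum_{r<c^{1/3}}c\sqrt{c/(r+1)}\Big)=\tilde O(c^{5/3}).\qquad∎$$

### 3.4. Algorithm for instances with few equal weights

Corollary 2 improves on $\tilde O(nc)$ only when $n>c^{2/3}$. For bounded multiplicities we can also improve the bound for smaller $n$. Theorem 1 will supply the low-order bits of every entry. The high-order bits depend only on the few roots of unity at which the generating functions are large.

We first need to evaluate polynomials at selected roots of unity. The proof below follows Kedlaya and Umans (2011). We include it because we need the coefficient length and the output precision to enter the cost separately.

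**Lemma 6.** *Fix $\eta>0$. Let $Z\ge2$, and let $N,J,d_1,d_2,B$ be positive integers at most $Z$. Let $(\xi_j,\upsilon_j)$, $1\le j\le J$, be pairs of $N$-th roots of unity.*

*(a) Let $f\in\mathbb Z[X,Y]$ have degrees below $d_1$ and $d_2$, and coefficients of at most $B_0\le B$ bits. All $f(\xi_j,\upsilon_j)$ can be computed with error at most $2^{-B}$ in $O(Z^\eta(d_1d_2B_0+JB))$ time.*

*(b) Let $\gamma_j$ be Gaussian integers with $|\gamma_j|\le2^B$. All sums $\sum_j\gamma_j\xi_j^{e_1}\upsilon_j^{e_2}$ with $0\le e_1<d_1$ and $0\le e_2<d_2$ can be computed with error at most $2^{-B}$ in $O(Z^\eta(d_1d_2+J)B)$ time.*

*Proof.* Let $D=\lceil Z^\delta\rceil$ for a small constant $\delta>0$. We call a factor *negligible* if it is bounded by an absolute power of $D$ times a polynomial in $\log Z$ that may depend on $\delta$. Such factors are $O(Z^\eta)$ when $\delta$ is small enough. Constants below may depend on $\delta$.

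(a) Write the exponents of $X$ and $Y$, and the bit positions in the coefficients, in base $D$. This gives

$$f(X,Y)=F(X,X^D,\dots,Y,Y^D,\dots,2,2^D,\dots).$$

Here $F$ has $s=O(1)$ variables, degree below $D$ in each, and coefficients $0,\pm1$. Moreover $D^s\le D^3d_1d_2B_0$.

Rounding the roots of unity among the arguments to $B'=O(B+\log Z)$ bits changes the value by at most $2^{-B}$. We clear denominators by homogenizing $F$ with one more variable. We treat the imaginary unit as an indeterminate and substitute for it a power of two with $O(DB')$ bits, large enough that the result can be read off from the digits. It remains to evaluate a polynomial with $s+1$ variables, degree $O(D)$ and coefficients $0,\pm1$ at $J$ integer points. The values have $O(D^2B')$ bits.

These values are determined by their residues modulo the primes $p\le O(D^2B')$. For each point and each $p$, reduce the coordinates to $[0,p)$. The integer value at the reduced point has $O(D\log Z)$ bits, so it is determined by its residues modulo the primes $p'\le O(D\log Z)$.

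For each $p'$, tabulate the polynomial on $(\mathbb Z/p'\mathbb Z)^{s+1}$, one variable at a time. The tables depend neither on the point nor on $p$, and they cost $D^s$ up to a negligible factor. The reductions, look-ups and two rounds of Chinese remaindering cost $JB$ up to a negligible factor.

(b) Make the same substitutions, without variables for the bit positions. We now need the integers $\sum_j\gamma_j\alpha_j^{\mathbf e}$ for all $\mathbf e\in\{0,\dots,D-1\}^s$, where the $\alpha_j$ are integer points and $D^s\le D^2d_1d_2$. Reduce the $\gamma_j$ and $\alpha_j$ modulo $p$ and then modulo $p'$, as before.

For each pair $(p,p')$, add each $\gamma_j$ to cell $\alpha_j$ of a table on $(\mathbb Z/p'\mathbb Z)^s$. Transforming this table one variable at a time gives all the power sums modulo $p'$. Up to negligible factors, this costs $J+D^s$ per pair and there are $B$ pairs. Two rounds of Chinese remaindering finish the computation. ∎

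Next we locate the roots of unity that matter. Let $R$ and $H\le n$ be positive integers, let $N>\max\{n,R,2\}$ be a prime with $\log N=O(\log(n+c))$, and let $\zeta=e^{2\pi\mathrm i/N}$. Since $N$ is odd,

$$2/N\le|1+\zeta^j|\le2\qquad\text{for all }j. \tag{5}$$

List the items of weight at most $R$ in their given order. Let $\Pi_j$ be the product of $1+x^{w_i}$ over the first $j$ of them. For $0\le a<N$, define

$$\varphi(a)=\max_{H\mid j}\ \log_2|\Pi_j(\zeta^a)|,$$

where $j=0$ is included. Then $0\le\varphi(a)\le n$, and $|\Pi_j(\zeta^a)|\le2^{\varphi(a)+H}$ for every $j$.

**Lemma 7.** *If no weight occurs more than $\mu$ times, then $\sum_a\varphi(a)^2=O(Nn\mu\log^4n)$. All $\varphi(a)$ can be computed with error at most $1$ in $\tilde O(Nn/H)$ time.*

*Proof.* For a set $I$ of listed items, put

$$\pi_l(a)=\sum_{i\in I}\zeta^{alw_i},\qquad \varphi_I(a)=\sum_{l=1}^n\frac{|\pi_l(a)|}{l}.$$

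The polynomial $\prod_{i\in I}(1+y\zeta^{aw_i})$ has degree at most $n$ in $y$ and equals $\exp\big(\sum_{l\ge1}(-1)^{l-1}\pi_l(a)y^l/l\big)$. Its coefficients are therefore dominated by those of $\exp\big(\sum_{l\le n}|\pi_l(a)|y^l/l\big)$. Taking $y=1$ gives

$$\ln\Big|\prod_{i\in I}(1+\zeta^{aw_i})\Big|\le\varphi_I(a).$$

For $l\le n$, the congruence $lw_i\equiv lw_{i'}\pmod N$ holds only if $w_i=w_{i'}$. Parseval's identity gives $\sum_a|\pi_l(a)|^2\le N\mu|I|$. Minkowski's inequality then gives $\sum_a\varphi_I(a)^2\le N\mu|I|(1+\ln n)^2$.

Every initial segment of the list is a disjoint union of $O(\log n)$ dyadic intervals. By the Cauchy–Schwarz inequality, $\varphi(a)^2\le O(\log n)\sum_I\varphi_I(a)^2$, where $I$ runs over all dyadic intervals. Their sizes add up to $O(n\log n)$, which proves the bound.

For the computation, the case $a=0$ is immediate. Otherwise, write $a$ and the weights as powers of a primitive root modulo $N$. For fixed $j$, the values $\log_2|\Pi_j(\zeta^a)|$ then form a cyclic correlation of the multiplicities with the numbers $\log_2|1+\zeta^{i}|$. By (5), $O(\log N)$ bits per number suffice. There are $O(n/H)$ correlations, each of cost $\tilde O(N)$. ∎

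**Theorem 3.** *Fix $\eta>0$, and suppose that no weight occurs more than $\mu\le\sqrt n$ times. All values $M(r)$ can be computed in $O(\mu^{1/3}n^{5/6}c^{1+\eta})$ bit operations.*

*Proof.* We have $n\le\mu c$, so $n\le c^2$. We write $\lesssim$ for inequalities up to a factor $O(c^{\eta'})$, where $\eta'>0$ is an arbitrarily small constant. Put $H=\lceil\mu^{1/3}n^{5/6}\rceil$. Then $H\le n$ and

$$H^2\ge n\mu^2,\qquad H^3\ge n^{5/2}\mu,\qquad H^5\ge n^4\mu,\qquad H^6\ge n^5\mu^2. \tag{6}$$

We show that the cost is $\lesssim cH$.

*Step 1: low-order bits.* Theorem 1 gives all $M(r)$ modulo an integer larger than $2^{CH\log c}$ at cost $\lesssim cH$, for any constant $C$. It therefore suffices to approximate each $M(r)$ with additive error $2^{O(H\log c)}$.

Let $R=\lfloor c/H\rfloor$. For $r\ge R$, the approximation $0$ suffices by Lemma 1. Assume $R\ge1$, and let $r^*$ be the largest $r<R$ with $t_r\ge0$. Since $t_r$ is decreasing, only $r\le r^*$ remains. Note that $s(r^*)\le c$.

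*Step 2: selecting roots of unity.* Let $G$ be $\prod_{w_i>R}(1+x^{w_i})$ truncated at degree $c$. Its coefficients are at most $(n+1)^H$, so Lemma 2 computes it at cost $\lesssim cH$. Put

$$F_r=G\prod_{r<w_i\le R}(1+x^{w_i}).$$

Choose a prime $N$ with $2nc/H<N\le4nc/H$. Then $N>\deg F_r$, and Lemma 1 gives

$$M(r)=\frac1N\sum_{a=0}^{N-1}F_r(\zeta^a)\zeta^{-at_r},\qquad |F_r(\zeta^a)|\le2^{\varphi(a)+O(H\log c)}. \tag{7}$$

Lemma 7 computes approximations $\tilde\varphi(a)$ at cost $\lesssim cn^2/H^2\le cH$. The terms of (7) with $\tilde\varphi(a)\le H+1$ contribute at most $2^{O(H\log c)}$, and we discard them. The other indices fall into $O(\log n)$ classes

$$E_B=\{a\mid B+1<\tilde\varphi(a)\le2B+1\},\qquad B=H,2H,4H,\dots,\quad B<n.$$

On $E_B$ we have $B<\varphi(a)\le2B+2$, so Lemma 7 gives

$$|E_B|\,B\lesssim\frac{Nn\mu}{B}\lesssim\frac{cn^2\mu}{HB}. \tag{8}$$

Fix one class, and let $M_B(r)$ be its contribution to (7). It remains to approximate all $M_B(r)$ with error $2^{O(H)}$ at cost $\lesssim cH$.

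We use $O(B\log c)$ bits of precision and apply Lemma 6 with $Z=c^{O(1)}$. Each $F_r(\zeta^a)$ that we need is obtained as $G(\zeta^a)$ times values of polynomials with $O(H)$ factors $1+x^{w_i}$. By (5), these values are at least $2^{-O(H\log c)}$ in absolute value. Lemma 6(a) thus gives them with relative error $2^{-C'B\log c}$, for any constant $C'$, and we multiply them in floating point. Both $G(\zeta^a)$ and the resulting product are at most $2^{O(B\log c)}$. For large $C'$, we therefore obtain $F_r(\zeta^a)$ with error at most $1$.

*Step 3: the values $F_{r^*}(\zeta^a)$.* By Lemma 6(a), (8) and (6), evaluating $G$ on $E_B$ costs $\lesssim cH+|E_B|B\lesssim cH$.

Split the items with $r^*<w_i\le R$ into $O(n/\kappa)$ groups of at most $\kappa=\lceil H^2/n\rceil\le H$ items. The product for one group has degree at most $\kappa R$ and coefficients of $O(\kappa)$ bits. We expand it with a product tree and apply Lemma 6(a). The total cost is

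$$\lesssim\frac n\kappa\big(\kappa^2R+|E_B|B\big)\lesssim cH+\frac{cn^4\mu}{H^4}\lesssim cH.$$

*Step 4: one block of values of $r$.* Consider an interval $[\alpha,\beta]\subseteq[0,r^*]$ of $\Delta=\beta-\alpha+1$ integers. Suppose that $k\le2H$ items have their weight in this interval. Write these weights as $\alpha+\delta_1\ge\dots\ge\alpha+\delta_k$, with $0\le\delta_i<\Delta$. Given $F_\beta(\zeta^a)$ for $a\in E_B$, we claim that the values $M_B(r)$ for $\alpha\le r\le\beta$, and the values $F_{\alpha-1}(\zeta^a)$ if $\alpha>0$, cost

$$\lesssim\big(|E_B|+(k+1)^2\Delta\big)B. \tag{9}$$

For the latter values, we multiply $F_\beta(\zeta^a)$ by the value of $\prod_i(1+XY^{\delta_i})$ at $(\zeta^{a\alpha},\zeta^a)$. This polynomial has degree $k$ in $X$, degree at most $k\Delta$ in $Y$, and coefficients of at most $k+1$ bits. A product tree and Lemma 6(a) stay within (9).

For the former values, define

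$$U(t)=\frac1N\sum_{a\in E_B}F_\beta(\zeta^a)\zeta^{-a(t_\beta+t)}.$$

We have $t_r=t_\beta+(\beta-r)+s(\beta)-s(r)$ and $(1+x^w)x^{-w}=1+x^{-w}$. Hence

$$M_B(r)=\sum_TU\big(\beta-r+w(T)\big), \tag{10}$$

where $T$ runs over the sets of items with weights in $(r,\beta]$. These items form an initial segment of the $k$ items, say the first $i-1$.

Put $\Gamma=(k+1)\Delta$. Every argument in (10) has the form $j\alpha+y$, with $j=|T|$ and $y=\beta-r+\sum_{l\in T}\delta_l<\Gamma$. Apply Lemma 6(b) to the pairs $(\zeta^{-a\alpha},\zeta^{-a})$, with $F_\beta(\zeta^a)\zeta^{-at_\beta}$ rounded to a Gaussian integer. This gives $U(j\alpha+y)$ with error $O(1)$ for all $0\le j\le k+1$ and $0\le y<\Gamma$. Let $u(j\Gamma+y)$ be the real part of this approximation, rounded to an integer.

Now apply Lemma 3 to $u$, with $v_l=\Gamma+\delta_l$ for $l\le k$ and $v_{k+1}=\Gamma$. These weights have sum less than $(k+2)\Gamma$. We work modulo an integer of $O(B\log c)$ bits that is large enough to determine the outputs. By (10), $\sigma_i(\beta-r)$ approximates the real part of $M_B(r)$ with error $O(2^k)=2^{O(H)}$. Real parts suffice because $M(r)$ is real. Both lemmas stay within (9), which proves the claim.

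*Step 5: choosing the blocks.* Let $g=\lceil BH^2/(n^2\mu)\rceil$. By (6), the fraction is at least $\sqrt n$.

Split $[0,r^*]$ into $\{0\}$ and its intersections with the ranges $[2^j,2^{j+1})$. If $h_j$ items have their weight in intersection $j$, then $h_j\le n$ and $h_j2^j\le s(r^*)\le c$. Cut this intersection greedily into at most $g+1$ blocks, each with at most $h_j/g+\mu\le2\sqrt n\le2H$ items. There are $\lesssim g$ blocks in total, and

$$\sum_{\text{blocks}}(k+1)^2\Delta\lesssim\sum_j\Big(\frac{h_j^2}{g^2}+\mu^2\Big)2^j\lesssim\frac{nc}{g^2}+\frac{\mu^2c}{H}.$$

We process the blocks from $r^*$ downwards, starting with the values from Step 3. By (8) and (9), the total cost is

$$\lesssim g\,\frac{cn^2\mu}{HB}+\frac{Bnc}{g^2}+\frac{B\mu^2c}{H}\lesssim cH+\frac{cn^5\mu^2}{H^5}+\frac{cn\mu^2}{H}\lesssim cH,$$

where we used $H\le B\le n$ and (6). Adding the classes and combining the result with Step 1 gives every $M(r)$ exactly. ∎

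### 3.5. Discussion

By Lemma 1, the finished table has only $\tilde O(c)$ bits. The five features of Jooken et al. follow exactly from its support and from the sums $\sum_rr^jM(r)$ for $j=0,1,2$. They can therefore be computed within any of our bounds for the whole table.

Theorem 1 counts multiplications of long integers, whereas the original algorithm only adds them. The bit bounds give the fairer comparison. Theorem 3 improves on $\tilde O(nc)$ when $n/\mu^2$ is at least a fixed positive power of $c$. For unrestricted multiplicities and $n\le c^{2/3}$, our general bound for the whole table remains $\tilde O(nc)$.

The algorithms have not been implemented, and we make no claim about their practical speed. In particular, the constants in Lemma 6 grow quickly as $\eta$ decreases.

## 4. Conclusions and further work

For every instance, the number of IMSs of each total weight can be computed exactly with $\tilde O(n+c)$ arithmetic operations, and in $\tilde O(n+\min\{nc,c^{5/3}\})$ bit operations. One entry needs only $\tilde O(n+c\sqrt{\min\{n,c\}})$ bit operations. For distinct weights, the whole table needs $O(n^{5/6}c^{1+\eta})$ bit operations.

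Two questions remain open. The first is whether the whole table can be computed in $\tilde O(n+n^{1-\delta}c)$ bit operations, for some $\delta>0$, without a restriction on the multiplicities. The operator in Theorem 2 depends on the target, which prevents us from sharing its work between entries. The second is whether $\tilde O(n+c)$ bit operations suffice, as the size of the output would allow.

## References

Bellman, R., 1957. *Dynamic Programming*. Princeton University Press.

Bostan, A., Lecerf, G., Schost, É., 2003. Tellegen's principle into practice. ISSAC 2003, 37–44.

Brent, R.P., 1976. Multiple-precision zero-finding methods and the complexity of elementary function evaluation. In: *Analytic Computational Complexity*, Academic Press, 151–176.

Brent, R.P., Zimmermann, P., 2010. *Modern Computer Arithmetic*. Cambridge University Press.

Bringmann, K., 2017. A near-linear pseudopolynomial time algorithm for subset sum. SODA 2017. arXiv:1610.04712.

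Cantor, D.G., Kaltofen, E., 1991. On fast multiplication of polynomials over arbitrary algebras. *Acta Informatica* 28, 693–701.

Chan, T.M., 2026. Derandomizing pseudopolynomial algorithms for subset sum. arXiv:2601.01390.

Chen, L., Ma, B., Mao, Y., Zhang, G., 2026. Approximately counting knapsack solutions in almost linear time. arXiv:2611.41067.

Chen, L., Mao, Y., Zhang, G., 2026. Subset sum and integer programming feasibility test in near-optimal time. arXiv:2610.12953.

Ciccarelli, F., Furini, F., Pferschy, U., Rener, E., 2026. Inclusion-wise extremal knapsack problems are (mostly) hard to approximate. arXiv:2610.18017.

Feng, W., Jin, C., 2024. Approximately counting knapsack solutions in subquadratic time. arXiv:2410.22267.

Furini, F., Ljubić, I., Sinnl, M., 2017. An effective dynamic programming algorithm for the minimum-cost maximal knapsack packing problem. *European Journal of Operational Research* 262, 438–448.

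Ghosh, S., Harsha, P., Herdade, S., Kumar, M., Saptharishi, R., 2023. Fast numerical multivariate multipoint evaluation. arXiv:2304.01191.

Jin, C., Mao, X., 2026. Subset sum in almost-linear time. arXiv:2610.20742.

Jin, C., Wu, H., 2019. A simple near-linear pseudopolynomial time randomized algorithm for subset sum. SOSA 2019, 17:1–17:6.

Johansson, F., 2012. Efficient implementation of the Hardy–Ramanujan–Rademacher formula. *LMS Journal of Computation and Mathematics* 15, 341–359.

Jooken, J., Leyman, P., De Causmaecker, P., 2022. Features for the 0-1 knapsack problem based on inclusionwise maximal solutions. arXiv:2211.09665.

Kakimura, N., Terai, Y., 2025. Computing power indices in weighted majority games with formal power series. arXiv:2511.14995.

Kedlaya, K.S., Umans, C., 2011. Fast polynomial factorization and modular composition. *SIAM Journal on Computing* 40, 1767–1802.

Kress, R., 1972. On general Hermite trigonometric interpolation. *Numerische Mathematik* 20, 125–138.

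Lyness, J.N., Moler, C.B., 1967. Numerical differentiation of analytic functions. *SIAM Journal on Numerical Analysis* 4, 202–210.

Rader, C.M., 1968. Discrete Fourier transforms when the number of data samples is prime. *Proceedings of the IEEE* 56, 1107–1108.

Uno, T., 2003. Efficient computation of power indices for weighted majority games. Technical Report NII-2003-006E, National Institute of Informatics.
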